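# Sharp Rates for Decentralized Extragradient Methods with a Fixed Consensus Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider three extragradient methods with gradient tracking for decentralized minimax optimization: GT-EG, the multi-consensus method MC-EG, and its variance reduced version MC-SVRE. We determine their worst-case complexity when the mixing matrix is fixed, every local function is strongly-convex-strongly-concave, and the constant stepsize is tuned optimally. Let $\kappa$ be the condition number and $n$ the number of components per agent. To reduce the error by a constant factor, MC-EG needs $\Theta(\kappa)$ iterations, GT-EG needs $\Theta(\kappa^{6/5})$, and MC-SVRE needs $\Theta(n+\sqrt n\,\kappa+n^{1/5}\kappa^{6/5})$. This holds for every positive definite mixing matrix on at least three agents. The best previous bound for GT-EG was $O(\kappa^{4/3})$. Moreover, for every stepsize, GT-EG and MC-SVRE diverge on some game whose local functions are all bilinear. A one-line change to MC-SVRE removes both the divergence and the term $n^{1/5}\kappa^{6/5}$.

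## 1 Introduction

The extragradient method [3] is a standard solver for convex-concave minimax problems. It is stable on bilinear games, and its complexity is linear in the condition number $\kappa$. On a network it is natural to combine it with gradient tracking. Mukherjee and Chakraborty [2] did so in the GT-EG method, but their bound grows like $\kappa^{4/3}$.

Luo and Ye [1] recovered the linear dependence on $\kappa$ by replacing each gossip step with $K$ rounds of accelerated consensus. Their variance reduced method MC-SVRE takes $K$ of order $\sqrt\chi\log(\kappa n)$, where $\chi$ is the inverse spectral gap. Their deterministic method MC-EG takes $K$ of order $\sqrt\chi\log\kappa$, and is analyzed in the same way.

We ask what these three methods do when $K$ is *not* allowed to grow with $\kappa$. We take the most favorable case, in which every agent's own function is convex-concave and the mixing matrix is symmetric. One might expect a small enough stepsize to give the centralized rate up to a network constant. We show that this is true for only one of the three methods.

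- GT-EG and MC-SVRE have the exact exponent $6/5$ in $\kappa$. No stepsize makes them stable on all $L$-smooth bilinear games. For GT-EG this is so even when the gossip matrix averages exactly.
- MC-SVRE needs a growing depth exactly when $\kappa\gg n^{3/2}$. The required depth then has order $\sqrt\chi\log(\kappa/n^{3/2})$, which *decreases* with $n$.
- MC-EG needs no growing depth, because it has a monotone potential function. The variance reduction step destroys this property.
- If the reference gradient of MC-SVRE is evaluated at the extrapolated point, the centralized rate returns for every fixed mixing matrix.

**Table 1.** Iterations per constant-factor error reduction for a fixed positive definite mixing matrix and $m\ge3$ agents. The constants may depend on the matrix, but not on $n$ or $\kappa$.

| Algorithm | Previous bound | This paper | Can diverge on bilinear games for every stepsize |
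|---|---|---|---|
| GT-EG | $O(\kappa^{4/3})$ [2] | $\Theta(\kappa^{6/5})$ | yes |
| MC-SVRE | needs growing $K$ [1] | $\Theta(n+\sqrt n\kappa+n^{1/5}\kappa^{6/5})$ | yes |
| Shifted MC-SVRE | none | $O(n+\sqrt n\kappa)$ | no |
| MC-EG | needs growing $K$ [1] | $\Theta(\kappa)$ | no |

**Paper Organization.** Section 2 fixes the setting and Section 3 discusses earlier work. Section 4 treats GT-EG and MC-SVRE, and Section 5 treats MC-EG. Section 6 concludes. The appendices contain the proofs.

## 2 Problem Setting and Preliminaries

We consider the unconstrained problem
$$\min_x\max_y f(x,y)=\frac1m\sum_{i=1}^m f_i(x,y),\qquad f_i=\frac1n\sum_{j=1}^n f_{i,j}.$$
Write $z=[x;y]$ and $g_{i,j}=[\nabla_xf_{i,j};-\nabla_yf_{i,j}]$, and define $g_i$ and $g$ likewise.

**Assumption 2.1.** Each $g_{i,j}$ is $L$-Lipschitz.

**Assumption 2.2.** Each $f_i$ is $\mu$-strongly-convex-$\mu$-strongly-concave with $\mu\ge0$, and $f$ has a saddle point $z^*$.

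**Assumption 2.3.** The mixing matrix $M$ is symmetric, $M\mathbf 1=\mathbf 1$, and $\rho=\|M-J\|_2<1$, where $J=\mathbf 1\mathbf 1^\top/m$.

These assumptions hold throughout. In particular, each $g_i$ is $\mu$-strongly monotone. We put $\tau=1/(1-\rho)$ and, when $\mu>0$, $\kappa=L/\mu$. Luo and Ye [1] impose convexity-concavity only on $f$. Our lower bounds therefore apply to their class, while our upper bounds use the stronger Assumption 2.2.

An aggregate variable $z\in\mathbb R^{m\times d}$ has rows $z(i)$, and we use the inner product $\langle z,z'\rangle=\frac1m\sum_i z(i)^\top z'(i)$. We write $\bar z=Jz$ and $\tilde z=\Pi z$, where $\Pi=I-J$. A matrix with equal rows is identified with its row. The aggregate operator $\mathbf g(z)$ has rows $g_i(z(i))$. Its sample $\mathbf g^{(t)}(z)$ has rows $g_{i,j_i}(z(i))$, with fresh uniform indices $j_i$ at iteration $t$.

All the methods are instances of the following recursion, in which $u_t$ is the extrapolated point $z_{t+1/2}$:
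$$
\begin{aligned}
z'_t&=(1-p)z_t+pw_t,\qquad u_t=N(z_t'-\eta s_t),\\
z_{t+1}&=Mz'_t-\eta N^2\big(s_t+\mathbf g^{(t)}(u_t)-\mathbf g^{(t)}(v_t)\big),\\
(w_{t+1},v_{t+1})&=\begin{cases}(z_{t+1},\hat v_t)&\text{with probability }p,\\(w_t,v_t)&\text{otherwise,}\end{cases}\\
s_{t+1}&=Ms_t+N\big(\mathbf g(v_{t+1})-\mathbf g(v_t)\big).
\end{aligned}\tag{1}
$$
The coin is shared by the agents and is independent of everything else. We start from a common point $z_0=w_0=v_0$ and from $s_0=M_0\mathbf g(z_0)$. Here $M_0$ is any fixed symmetric matrix with $M_0\mathbf 1=\mathbf 1$. Unless stated otherwise $\hat v_t=z_{t+1}$, so that $v_t=w_t$.

- **MC-SVRE**, in the form analyzed in [1], is the case $N=M$, $p=1/(2n)$.
- **MC-EG** is the case $N=M$, $p=1$.
- **GT-EG**, as stated in [1, Section 3], is the case $N=I$, $p=1$.

The last two methods use full local gradients, so for them we take $n=1$.

Let $W$ be a symmetric gossip matrix with $0\preceq W\preceq I$, $W\mathbf 1=\mathbf 1$ and second eigenvalue $\lambda\in(0,1)$. Put $\chi=1/(1-\lambda)$ and $\alpha=\lambda/(1+\sqrt{1-\lambda^2})$. FastMix [1, 6] with depth $K$ multiplies by $M=P_K(W)$, where $P_{-1}=P_0=1$ and $P_{k+1}(t)=(1+\alpha^2)tP_k(t)-\alpha^2P_{k-1}(t)$.

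**Lemma 2.1.** *We have $\|P_K(W)-J\|_2\le2e^{-K/(2\sqrt\chi)}$. If $K\ge1$ and $\chi\ge2$, then $e^{-2K/\sqrt\chi}\le P_K(\lambda)\le\alpha(2-\alpha)<1$.*

We measure the error and the initial distance by
$$\mathcal E_t=\mathbb E\big[\|z_t-z^*\|^2+\|w_t-z^*\|^2\big],\qquad \mathcal R^2=\|z_0-z^*\|^2+\|\tilde s_0\|^2/L^2 .$$
For $\mu>0$, let $\operatorname{rate}(\eta)$ be the supremum of $\limsup_t\mathcal E_t^{1/t}$ over all admissible problems and starting points. Set $T(\eta)=1/(1-\operatorname{rate}(\eta))$ if the rate is below one, and $T(\eta)=\infty$ otherwise. The complexity of a method is $T^*=\inf_{\eta>0}T(\eta)$. It plays the role of the coefficient of $\log(1/\varepsilon)$ in the number of iterations.

The letters $c$ and $C$ denote positive constants, absolute unless stated otherwise, whose values may change from line to line.

## 3 Related Work

For GT-EG, the bound of [2] is $T^*=O(\kappa\chi^2+(\kappa\chi)^{4/3})$. It needs only the average function to be strongly-convex-strongly-concave. We know of no earlier improvement under Assumption 2.2, and of no earlier lower bound superlinear in $\kappa$ for GT-EG or MC-SVRE.

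Other work improved the complexity by changing the algorithm. Beznosikov et al. [7] proved communication lower bounds and nearly matched them. Kovalev et al. [8] gave optimal primal-dual methods for strongly monotone local operators. Chen et al. [9] obtained near-optimal bounds in terms of global smoothness parameters. Huang et al. [10] report a rate linear in $\kappa$ for an optimistic tracking method. Our lower bounds concern the recursion (1) and do not conflict with these results. For minimization, Tian et al. [11] study exact worst-case rates of gradient tracking.

Several of our tools come from elsewhere:

- The energy for the mean iterates is that of Alacaoglu and Malitsky [4].
- Small-gain arguments in exponentially weighted norms were applied to gradient tracking by Nedić et al. [5].
- Spectral analysis on games with complex eigenvalues is standard; see [12].
- The potential in Section 5 extends the monotonicity of the gradient norm that Gorbunov et al. [13] proved for centralized extragradient.
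- Reusing a gradient taken at an extrapolated point goes back to Popov [14].

## 4 GT-EG and Multi-Consensus Variance Reduced Extragradient

From now on we translate the variables so that $z^*=0$, and we write
$$\ell=\eta L,\qquad\nu=\eta\mu,\qquad\sigma_t=\eta s_t,\qquad F(z)=\eta\big(\mathbf g(z)-\mathbf g(0)\big),\qquad h_t=\Pi F(v_t).$$
Let $G$ be the inverse of $I-M$ on $\mathbf 1^\perp$, so that $\|G\|_2\le\tau$. Let $\mathbb E_t$ denote expectation given the history at the start of iteration $t$, and let $\Delta X_t=\mathbb E_tX_{t+1}-X_t$.

### 4.1 The Upper Bound

We begin with the mean iterates.

**Lemma 4.1.** *Let $V_t=(1-p)\|\bar z_t\|^2+\|\bar w_t\|^2$. Then*
$$
\begin{aligned}
\Delta V_t\le{}&-2\nu\|\bar u_t\|^2-(1-p)\|\bar z_t-\bar u_t\|^2-p\|\bar w_t-\bar u_t\|^2\\
&+\ell^2\|u_t-v_t\|^2+2\ell\|u_t-v_t\|\|\tilde u_t\|+2\langle h_t,\tilde u_t\rangle .
\end{aligned}
$$

The difficulty is the last term. It has order $\ell^2$ times the distance to $z^*$ times the length of a step, and bounding it by Young's inequality leads to the exponent $4/3$. The next lemma shows that its leading part telescopes.

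**Lemma 4.2.** *Define*
$$
\begin{aligned}
Y_t&=GN\big[(I+GN^2)\tilde\sigma_t-(1-p)\tilde z_t-\tilde w_t\big],&\Phi&=GN^2(I+GN^2+N/p),\\
U_t&=2\langle h_t,Y_t\rangle-\langle h_t,\Phi h_t\rangle,&\Lambda_t&=\Pi\,\mathbb E_t[F(u_t)-F(\hat v_t)],
\end{aligned}
$$
*and $e_t=F(v_{t+1})-F(v_t)$. Then*
$$2\langle h_t,\tilde u_t\rangle=\Delta U_t-\mathbb E_t\big[2\langle\tilde e_t,Y_{t+1}\rangle-\langle\tilde e_t,\Phi\tilde e_t\rangle\big]-2\langle h_t,GN^3\Lambda_t\rangle .$$

Apart from $\Delta U_t$, only the last term still involves the distance to $z^*$, and it has order $\ell^3$. This gain gives the exponent $6/5$. Let $r=\|N-J\|_2$, which is $\rho$ for MC-SVRE and at most one for GT-EG.

**Theorem 4.1.** *Let $\mu>0$ and*
$$\eta\le\frac cL\min\Big\{\frac{\sqrt p}{\tau^2},\ \Big(\frac{p}{\kappa\,r^6\tau^6}\Big)^{1/5}\Big\}.$$
*Then $\mathcal E_t\le C\big(1+\frac16\min\{\eta\mu,p\}\big)^{-t}\mathcal R^2$ for all $t$. Consequently,*
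$$T^*=O\big(\kappa\tau^2+(\kappa\tau)^{6/5}\big)\ \text{ for GT-EG},\qquad T^*=O\big(n+\sqrt n\,\kappa\tau^2+n^{1/5}(\rho\kappa\tau)^{6/5}\big)\ \text{ for MC-SVRE}.$$

For GT-EG with $M=W$ we have $\tau=\chi$, so the term $(\kappa\chi)^{4/3}$ of [2] becomes $(\kappa\chi)^{6/5}$.

### 4.2 The Lower Bound

The remaining term of order $\ell^3$ causes a real instability, already on the scalar games
$$f_{i,j}(x,y)=\frac\mu2x^2+c_i\,xy-\frac\mu2y^2 .\tag{2}$$
Its strength is a cubic form in the deviations of the $c_i$ from their mean. For $\varphi\in\mathbb R^m$ with $\varphi\perp\mathbf 1$, let
$$\Xi(\varphi)=\begin{cases}\frac1m\sum_i\varphi_i\,(G\varphi)_i^2&\text{for GT-EG},\\[2pt]-\frac{1-p}m\sum_i\varphi_i\,(GM^3\varphi)_i\,(M^2\varphi)_i&\text{for MC-SVRE and MC-EG}.\end{cases}$$
Set $\xi=\min\{1,\max|\Xi(\varphi)|\}$, where the maximum is over $\varphi\perp\mathbf 1$ with $\|\varphi\|_\infty\le1$. Note that $\xi=0$ for MC-EG.

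**Lemma 4.3.** *Let $m\ge3$. Then $\xi>0$ for GT-EG with any $M$, and for MC-SVRE with any $M\succ0$.*

**Lemma 4.4.** *There is $c_0>0$, depending only on $m$ and on an upper bound for $\tau$, with the following property. Suppose $\beta>0$, $\beta^2\le c_0\xi p$ and $0\le\eta\mu\le c_0\xi^2\beta^6/p$. Then there is a game (2) with $\sum_ic_i\ne0$ and $\eta\sqrt{\mu^2+c_i^2}\le2\beta$ for all $i$, on which*
$$\limsup_{t\to\infty}\|\mathbb E\bar z_t\|^{1/t}>1\qquad\text{for every }z_0\neq0 .$$

The reason is as follows. The averaged game is a slow rotation, and the extragradient step damps it only at second order in its frequency. Heterogeneity shifts the phase of the effective stepsize by an angle proportional to $\Xi$. This produces growth at first order in the frequency.

**Theorem 4.2.**

*(a) For each of the three methods,*
$$T^*\ge c\,\big(p^{-1}+p^{-1/2}\kappa+\xi\,p^{-1/5}\kappa^{6/5}\big),$$
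*where $c$ depends only on $m$ and on an upper bound for $\tau$.*

*(b) In the cases of Lemma 4.3, with constants depending only on $M$,*
$$T^*=\Theta(\kappa^{6/5})\ \text{ for GT-EG},\qquad T^*=\Theta\big(n+\sqrt n\,\kappa+n^{1/5}\kappa^{6/5}\big)\ \text{ for MC-SVRE}.$$

*(c) In the same cases, for every $\eta>0$ and $L>0$ there is a bilinear game $f_{i,j}=c_ixy$, with $|c_i|\le L$ and a unique saddle point, on which the method diverges in the sense of Lemma 4.4.*

### 4.3 The Consensus Depth

The two theorems determine how much consensus MC-SVRE needs in order to keep the single-machine rate.

**Corollary 4.1.** *Run MC-SVRE with FastMix of depth $K\ge1$.*

*(a) On every network, some $K=O\big(\sqrt\chi\log(2+\kappa/n^{3/2})\big)$ gives $T^*=O(n+\sqrt n\kappa)$.*

*(b) For every $\chi\ge2$ there is a network of three agents on which $T^*\le C_1(n+\sqrt n\kappa)$ forces*
$$K\ge\frac{\sqrt\chi}{50}\log\frac{\kappa}{n^{3/2}}-C_2,$$
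*where $C_2$ depends only on $C_1$ and $\chi$. On this network Theorem 4.2(c) holds for every $K$.*

Lemma 4.2 also suggests a repair, since $\Lambda_t$ vanishes if $\hat v_t=u_t$. We call MC-SVRE with this choice **shifted MC-SVRE**. It stores one more vector per agent and has the same oracle and communication cost per iteration.

**Theorem 4.3.** *Let $\mu\ge0$ and $\eta\le c\sqrt p/(\tau^2L)$. Shifted MC-SVRE satisfies*
$$\mathcal E_t\le C\big(1+\tfrac16\min\{\eta\mu,p\}\big)^{-t}\mathcal R^2\qquad\text{and}\qquad\sum_{t\ge0}\mathbb E\|g(\bar w_t)\|^2\le C\mathcal R^2/\eta^2 .$$
*In particular, $T^*=O(n+\sqrt n\,\kappa\tau^2)$ when $\mu>0$.*

## 5 The Deterministic Algorithm

For MC-EG the cubic form vanishes, but $\Lambda_t$ does not, so Theorem 4.1 is not enough. We use a different potential, built from residuals rather than distances.

Let $\sigma_{t+1/2}=M(\sigma_t+F(u_t)-F(z_t))$. Define the iterates before mixing by $\hat z_0=z_0$ and $\hat z_{t+1}=z_t-\sigma_{t+1/2}$, so that $z_t=M\hat z_t$. Put
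$$\pi_t=(I-M)\hat z_t,\qquad Q_t=\|\pi_t+\sigma_t\|^2+\|\pi_t\|^2 .$$

**Lemma 5.1.** *Let $\mu\ge0$, $M\succeq-\frac18I$ and $\eta\le1/(6L)$. With $\delta_t=\hat z_{t+1}-\hat z_t$ and $\psi_t=\sigma_{t+1/2}-\sigma_t$, MC-EG satisfies*
$$Q_{t+1}\le Q_t-2\nu\|z_{t+1}-z_t\|^2-\tfrac1{16}\big(\langle\delta_t,(I-M)\delta_t\rangle+\|\psi_t\|^2\big).$$
*Moreover, $\|\tilde z_t\|\le\tau\sqrt{Q_t}$ and $\eta\|g(\bar z_t)\|\le(1+\tau\ell)\sqrt{Q_t}$.*

The stepsize here does not depend on the network. The gradient stays bounded even when $\mu=0$, which rules out the divergence of Theorem 4.2(c).

**Theorem 5.1.** *Let $\mu>0$, $M\succeq-\frac18I$ and $\eta=1/(6\tau L)$. Then MC-EG satisfies*
$$\mathcal E_t\le C\kappa^2\Big(1-\frac{c}{\kappa\tau}\Big)^t\mathcal R^2 .$$
*Hence $T^*=\Theta(\kappa)$ for every such fixed $M$.*

By Lemma 2.1, the depth $K=\lceil6\sqrt\chi\rceil$ gives $\rho\le1/8$. MC-EG then uses $O(\kappa\sqrt\chi)$ communication rounds per constant-factor error reduction. This is the order of the general lower bound [7, 8].

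## 6 Conclusion

With a fixed mixing matrix and convex-concave local functions, MC-EG keeps the centralized dependence on $\kappa$. GT-EG and MC-SVRE have the exponent $6/5$ and are unstable on bilinear games. For MC-SVRE, the loss can be removed either by a consensus depth of order $\sqrt\chi\log(2+\kappa/n^{3/2})$ or by shifting the reference point.

Our results concern unconstrained problems and constant stepsizes, and we do not claim that the powers of $\tau$ are sharp. Projections and varying stepsizes are natural next cases.

---

Appendix A collects the consensus estimates. Appendix B proves the upper bounds of Section 4, Appendix C proves the lower bounds, and Appendix D treats MC-EG.

## A Some Useful Lemmas

### A.1 The Proof of Lemma 2.1

Let $\mathsf U_k$ be the Chebyshev polynomials of the second kind. Since $(1+\alpha^2)\lambda=2\alpha$, the recursion gives
$$P_K(t)=\alpha^K\big(\mathsf U_K(t/\lambda)-\alpha\,\mathsf U_{K-1}(t/\lambda)\big).$$
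At a point $\cos\phi\in[0,1]$ we have $|\mathsf U_{K-1}|\le K$ and $|\mathsf U_K-\mathsf U_{K-1}|=|\cos((K+\frac12)\phi)|/\cos(\phi/2)\le\sqrt2$. Hence
$$\|P_K(W)-J\|_2\le\alpha^K\big(\sqrt2+K(1-\alpha)\big)\le2e^{-K(1-\alpha)/2}.$$
The first claim follows because $\alpha\le\lambda/(1+\sqrt{1-\lambda})=1-1/\sqrt\chi$.

Next, $P_K(\lambda)=\alpha^K(1+K(1-\alpha))$ lies between $\alpha^K$ and $(\alpha(2-\alpha))^K$. For $\chi\ge2$ we have $\cosh\log(1/\alpha)=1/\lambda\le1+2/\chi$, so $\log(1/\alpha)\le2/\sqrt\chi$. ∎

### A.2 The Consensus Errors

This subsection and Appendix B cover both choices $\hat v_t\in\{z_{t+1},u_t\}$. With $d_t=\eta(\mathbf g^{(t)}(u_t)-\mathbf g^{(t)}(v_t))$, the recursion (1) reads
$$u_t=N(z'_t-\sigma_t),\qquad z_{t+1}=Mz'_t-N^2(\sigma_t+d_t),\qquad\sigma_{t+1}=M\sigma_t+Ne_t.\tag{3}$$
We have $\|d_t\|\le\ell\|u_t-v_t\|$ and $\mathbb E_td_t=F(u_t)-F(v_t)$. Taking means and using $g(0)=0$ gives
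$$\bar\sigma_t=JF(v_t),\qquad\bar u_t=\bar z'_t-\bar\sigma_t,\qquad\bar z_{t+1}=\bar u_t-\bar d_t.\tag{4}$$

Fix a horizon $S\ge1$, and put $\gamma=\frac16\min\{\nu,p\}$ and $\theta=1+\gamma$. For a sequence $X$, define
$$[X]^2=\sum_{t=0}^{S-1}\theta^t\,\mathbb E\|X_t\|^2,\qquad X^+_t=X_{t+1}.$$
Then $[X]\le\|X_0\|+\sqrt\theta\,[X^+]$. Let $\iota=\|\tilde\sigma_0\|/\ell$ and $D=[u-v]+[z^+-v]+\iota$.

**Lemma A.1.** *Suppose $\tau^2\ell\le c$. Then:*

1. *$[e]\le\sqrt p\,\ell D$ and $[\tilde\sigma]+[\tilde\sigma^+]\le C\tau\ell D$.*
2. *$[X]\le C\tau^2\ell D$ for each $X\in\{\tilde z,\ \tilde z^+,\ \tilde w,\ \tilde w^+,\ \tilde u,\ z^+-u,\ v-w,\ v^+-w^+\}$.*
3. *$D\le4[\bar u-\bar w]+2\iota$.*

*Proof.* Since $\gamma\le\ell/6\le1/(6\tau)$, we have $\rho(1+2\gamma)\le1-1/(2\tau)$.

The bound on $[e]$ follows from $\mathbb E\|e_t\|^2\le p\ell^2\,\mathbb E\|\hat v_t-v_t\|^2$. By (3),
$$[\tilde\sigma^+]\le\rho\sqrt\theta\,[\tilde\sigma^+]+\|\tilde\sigma_0\|+[e],$$
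which gives the rest of item 1.

For item 2, consider a sequence with $X_0=0$ that is replaced by $Z_t$ when the coin of iteration $t$ succeeds, and is kept otherwise. If $Z_t$ is independent of that coin, then $[X^+]^2\le p[Z]^2+(1-p)\theta[X^+]^2$. Therefore
$$[X^+]^2\le\frac p{p-\gamma}[Z]^2\le2[Z]^2.\tag{5}$$
Apply (5) to $X=\tilde w$ and $Z=\tilde z^+$. By convexity,
$$[\tilde z']^2\le\theta\Big(1-p+\frac{p^2}{p-\gamma}\Big)[\tilde z^+]^2\le(1+2\gamma)^2[\tilde z^+]^2 .$$
Now (3) gives $[\tilde z^+]\le\rho(1+2\gamma)[\tilde z^+]+[\tilde\sigma]+\ell D$, so $[\tilde z^+]\le C\tau^2\ell D$. The bounds for $\tilde z$, $\tilde w$, $\tilde w^+$ and $\tilde u$ follow. By (4), $[z^+-u]\le[d]+[\tilde z^+]+[\tilde u]$. Applying (5) to $X=v-w$ and $Z=\hat v-z^+$ completes item 2.

Finally, $u-v=(\bar u-\bar w)+\tilde u-\tilde w-(v-w)$. Item 2 then gives $D\le2[\bar u-\bar w]+\iota+C\tau^2\ell D$, and item 3 follows for small $c$. ∎

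## B The Proof Details for the Upper Bounds

### B.1 The Proof of Lemma 4.1

By (4),
$$\|\bar z_{t+1}\|^2=\|\bar z'_t\|^2-\|\bar z'_t-\bar u_t\|^2-2\langle\bar\sigma_t+\bar d_t,\bar u_t\rangle+\|\bar d_t\|^2 .$$
The first two terms together are affine in $\bar z'_t=(1-p)\bar z_t+p\bar w_t$. Also $\mathbb E_t[\bar\sigma_t+\bar d_t]=JF(u_t)$ and $\mathbb E_tV_{t+1}=\mathbb E_t\|\bar z_{t+1}\|^2+(1-p)\|\bar w_t\|^2$. Hence
$$\Delta V_t=-(1-p)\|\bar z_t-\bar u_t\|^2-p\|\bar w_t-\bar u_t\|^2-2\langle F(u_t),\bar u_t\rangle+\mathbb E_t\|\bar d_t\|^2 .$$
Assumption 2.2 gives $\langle F(u_t),u_t\rangle\ge\nu\|u_t\|^2\ge\nu\|\bar u_t\|^2$. Thus
$$-\langle F(u_t),\bar u_t\rangle\le-\nu\|\bar u_t\|^2+\langle F(u_t),\tilde u_t\rangle\le-\nu\|\bar u_t\|^2+\langle h_t,\tilde u_t\rangle+\ell\|u_t-v_t\|\|\tilde u_t\|.$$
Combining the last two displays with $\|\bar d_t\|\le\ell\|u_t-v_t\|$ proves the lemma. ∎

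### B.2 The Proof of Lemma 4.2

The matrices $M$, $N$ and $G$ are symmetric and commute. Since $h_{t+1}-h_t=\tilde e_t$, the last equation of (3) gives
$$\tilde\sigma_t=GN\Delta h_t-G\Delta\tilde\sigma_t .$$
We have $\Delta h_t=p\,\mathbb E_t[\Pi F(\hat v_t)-h_t]$, so $\mathbb E_t\tilde d_t=\Delta h_t/p+\Lambda_t$. We also have $\Delta\big((1-p)\tilde z_t+\tilde w_t\big)=\mathbb E_t\tilde z_{t+1}-\tilde z'_t$. The second equation of (3) therefore gives
$$\tilde z'_t=-G\,\Delta\big((1-p)\tilde z_t+\tilde w_t\big)-GN^2\big(\tilde\sigma_t+\Delta h_t/p+\Lambda_t\big).$$
Substituting both formulas into $\tilde u_t=N(\tilde z'_t-\tilde\sigma_t)$ yields
$$\tilde u_t=\Delta Y_t-\Phi\Delta h_t-GN^3\Lambda_t .$$
Because $\Phi$ is symmetric,
$$U_{t+1}-U_t=2\langle h_t,\,Y_{t+1}-Y_t-\Phi\tilde e_t\rangle+2\langle\tilde e_t,Y_{t+1}\rangle-\langle\tilde e_t,\Phi\tilde e_t\rangle .$$
Taking $\mathbb E_t$ and using the formula for $\tilde u_t$ finishes the proof. ∎

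### B.3 The Proof of Theorems 4.1 and 4.3

Let $\epsilon_0=(r\tau\ell)^6/\nu$ for Theorem 4.1, and $\epsilon_0=0$ for Theorem 4.3. With $c$ the constant in the stepsize condition, that condition says
$$\tau^4\ell^2\le c^2p,\qquad\epsilon_0\le c^5p.\tag{6}$$
Put $H^2=(1-p)[\bar z-\bar u]^2+p[\bar w-\bar u]^2$. Lemma A.1 gives $pD^2\le C(H^2+\iota^2)$, and also
$$[Y]+[Y^+]\le C\tau^3\ell D,\qquad[h]\le\ell[v]\le\ell\big([\bar u]+2D\big),\qquad[\Lambda]\le C\tau^2\ell^2D .$$
Moreover, $\|\Phi\|_2\le3\tau^2/p$ and $\|GN^3\|_2\le\tau r^3$. For the shifted method $\Lambda=0$.

*Step 1: the dissipation.* Let $\Psi_t=V_t-U_t$. Insert Lemma 4.2 into Lemma 4.1, multiply by $\theta^t$, take expectations and sum. By Cauchy–Schwarz, the error terms without $\Lambda$ contribute at most
$$\ell^2D^2+2\ell D[\tilde u]+2[e][Y^+]+\|\Phi\|_2[e]^2\le C\tau^3\ell^2D^2 .$$
The term with $\Lambda$, when present, contributes at most
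$$C(r\tau\ell)^3\big([\bar u]+2D\big)D\le\nu[\bar u]^2+C(\epsilon_0+\tau^3\ell^2)D^2.$$
Therefore
$$\sum_{t<S}\theta^t\,\mathbb E[\Psi_{t+1}-\Psi_t]\le-\nu[\bar u]^2-H^2+C(\tau^3\ell^2+\epsilon_0)D^2.\tag{7}$$

*Step 2: comparing $\Psi$ with $V$.* Let $X_t=\|v_t-\bar w_t\|^2+\|\tilde z_t\|^2+\|\tilde w_t\|^2+8\ell^2\|Y_t\|^2$. By (6),
$$|U_t|\le2\ell\|v_t\|\|Y_t\|+\frac{3\tau^2\ell^2}p\|v_t\|^2\le\frac14\|v_t\|^2+8\ell^2\|Y_t\|^2\le\frac12V_t+X_t .$$
Lemma A.1 and the bound on $Y$ give
$$\sum_{t\le S}\theta^t\,\mathbb EX_t\le C\tau^4\ell^2D^2.\tag{8}$$

*Step 3: summation by parts.* The left side of (7) equals
$$\theta^{S-1}\mathbb E\Psi_S-\Psi_0-\gamma\sum_{t=1}^{S-1}\theta^{t-1}\mathbb E\Psi_t.$$
By the choice of $\gamma$,
$$\frac32\gamma\sum_{t<S}\theta^t\,\mathbb EV_t\le\frac32\gamma\Big(4[\bar u]^2+\frac{2H^2}p\Big)\le\nu[\bar u]^2+\frac12H^2 .$$
Combining these facts with (7) and Step 2, we obtain
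$$\frac12\theta^{S-1}\mathbb EV_S+\frac12H^2\le\frac32V_0+C(\tau^4\ell^2+\epsilon_0)D^2 .$$
For small $c$, (6) makes the last term at most $\frac14(H^2+\iota^2)$. Hence
$$\theta^S\,\mathbb EV_S+H^2+pD^2\le C\mathcal R^2,$$
with a constant independent of $S$. Since $\mathcal E_S\le\mathbb E[2V_S+X_S]$, both when $p\le\frac12$ and when $p=1$, inequalities (6) and (8) give $\mathcal E_S\le C\theta^{-S}\mathcal R^2$. Thus $T(\eta)\le1+1/\gamma$, and the largest admissible stepsize gives the stated bounds on $T^*$.

Finally, (4) gives $\eta\|g(\bar w_t)\|\le\|\bar z'_t-\bar u_t\|+\ell\|v_t-\bar w_t\|$, and convexity gives $[\bar z'-\bar u]\le H$. Together with (8), letting $S\to\infty$ proves the second claim of Theorem 4.3. ∎

## C The Proof Details for the Lower Bounds

### C.1 The Proof of Lemma 4.3

In both cases $\Xi(\varphi)$ is a nonzero multiple of $\sum_i\varphi_i(P\varphi)_i(P'\varphi)_i$, where $P$ and $P'$ commute and are positive definite on $\mathbf 1^\perp$. Expand $\varphi=\sum_kt_k\varphi^k$ in a common eigenbasis. The coefficient of the monomial $t_jt_kt_l$ is a positive multiple of $\sum_i\varphi^j_i\varphi^k_i\varphi^l_i$.

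If all these sums vanished, then $\sum_i\varphi_i^3$ would vanish on $\mathbf 1^\perp$. For $m\ge3$ this fails at $\varphi=(m-1,-1,\dots,-1)$. ∎

### C.2 The Proof of Lemma 4.4

In this proof, constants may depend on $m$ and on the upper bound for $\tau$, but not on $p$.

Identify $(x,y)$ with $x+\mathrm iy$. For the game (2), $g_i$ is multiplication by $\mu-\mathrm ic_i$. Fix $\varphi\perp\mathbf 1$ with $\|\varphi\|_\infty\le1$ and $|\Xi(\varphi)|\ge\xi$, and consider
$$F=aI+b\operatorname{diag}(\varphi),\qquad a,b\in\mathbb C .$$
This comes from a game (2) exactly when $\operatorname{Re}a=\nu$ and $\operatorname{Re}b=0$. We extend $\langle\cdot,\cdot\rangle$ to $\mathbb C^m$ bilinearly.

The coin is independent of the iterates, so their expectations satisfy
$$
\begin{aligned}
u&=N(z'-\sigma),&z^+&=Mz'-N^2\big(\sigma+F(u-w)\big),\\
w^+&=(1-p)w+pz^+,&\tilde\sigma^+&=M\tilde\sigma+N\Pi F(w^+-w),
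\end{aligned}\tag{9}
$$
with $\bar\sigma=JFw$. Let $\mathcal T(a,b)$ be the matrix of this linear map on $(z,w,\tilde\sigma)$. Its entries are polynomials in $a$ and $b$.

*Step 1: the eigenvalue equations.* We seek an eigenvalue $q=1+p\zeta$. The equation for $w^+$ gives $qz=(1+\zeta)w$. Hence $z'=kw$ with $k=1+(1-p)^2\zeta/q$. The remaining equations are
$$(qI-M)\tilde\sigma=p\zeta N\Pi Fw,\qquad\big((1+\zeta)I-kM\big)w=-N^2\big(\sigma+F(u-w)\big).\tag{10}$$
Substitute $a=-p\zeta A$ and $w=\mathbf 1+\zeta b\,\omega$, with unknowns $A\in\mathbb C$ and $\omega\perp\mathbf 1$, and write $B=b^2/p$. The first equation of (10), together with $\bar\sigma=JFw$ and the definition of $u$, gives
$$\sigma=p\zeta(\varsigma_0\mathbf 1+b\varsigma),\qquad u-w=\zeta(\delta_0\mathbf 1+b\delta),$$
where
$$
\begin{aligned}
\varsigma_0&=B\langle\varphi,\omega\rangle-A,&\varsigma&=N(qI-M)^{-1}(\varphi+\zeta\,\Pi F\omega),\\
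\delta_0&=(1-p)^2/q-p\varsigma_0,&\delta&=(kN-I)\omega-pN\varsigma .
\end{aligned}
$$
Here the inverse is taken on $\mathbf 1^\perp$. The mean part and the zero-mean part of the second equation of (10) are, respectively, $p\zeta$ and $\zeta b$ times the equations
$$
\begin{aligned}
A(1+\zeta\delta_0)&=(2-p+\zeta)/q+B\langle\varphi,\omega+\delta\rangle,\\
\big((1+\zeta)I-kM\big)\omega&=-N^2\big(p\varsigma+\delta_0\varphi+\Pi F\delta\big).
\end{aligned}\tag{11}
$$
So every solution of (11) with $B=b^2/p$ gives an eigenvector of $\mathcal T(a,b)$ with eigenvalue $q$.

Now treat $\zeta$, $b$ and $B$ as independent parameters. At $\zeta=b=B=0$, the system (11) is affine and triangular in $(A,\omega)$, with diagonal blocks $1$ and $(I-M)|_{\mathbf 1^\perp}$. Its solution is
$$A=2-p,\qquad\omega=-GN^2(I+pGN)\varphi,\qquad\text{with }\ \delta_0=1,\quad\varsigma=GN\varphi.\tag{12}$$
The coefficients of (11) are continuous in $(p,M,N,\varphi)$ on a compact set that includes $p=0$. The holomorphic implicit function theorem therefore gives a solution $(A,\omega)(\zeta,b,B)$ on a polydisc, with radius and bounds uniform in these data. By uniqueness, its Taylor coefficients are real.

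*Step 2: the phase of $A$.* Let $A_0=A(0,b,B)$. At $\zeta=0$ we have $\omega+\delta=N\omega-pGN^2\varphi$, so
$$A_0=2-p+B\,\Omega(b,B),\qquad\Omega(b,B)=\langle\varphi,\,N\omega(0,b,B)-pGN^2\varphi\rangle .$$
Differentiating (11) in $b$ at the origin gives $\partial_b\omega=-GN^2\Pi\operatorname{diag}(\varphi)\delta$. By (12), the value of $\delta$ at the origin is $-G\varphi$ for GT-EG, and $(1-p)M^2\varphi$ when $N=M$. In both cases
$$\partial_b\Omega(0,0)=-\langle GN^3\varphi,\operatorname{diag}(\varphi)\delta\rangle=\Xi(\varphi).$$
Take $b=\mathrm i\beta$ and $B=-\beta^2/p$. Since $\Omega$ has real coefficients,
$$\operatorname{Im}A_0=-\frac{\beta^3}p\Big(\Xi(\varphi)+O(\beta^2/p)\Big).$$
Put $E=\xi\beta^3/p$. For small $c_0$, the hypothesis $\beta^2\le c_0\xi p$ gives $|\operatorname{Im}A_0|\ge E/2$ and $\frac12\le|A_0|\le3$.

*Step 3: an unstable eigenvalue.* The relation $a/p=-\zeta A(\zeta,b,B)$ can be inverted on a uniform polydisc. This gives a holomorphic function
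$$\zeta=-\frac{a}{pA_0}+O\big(|a/p|^2\big).$$
Take $a=\nu+\mathrm ip\vartheta$, with $\vartheta$ real and of sign opposite to $\operatorname{Im}A_0$. Then
$$\operatorname{Re}\zeta\ge\frac{|\vartheta|E}{18}-C\vartheta^2-\frac{C\nu}p .$$
The hypothesis on $\mu$ says that $\nu/p\le c_0E^2$. Choose $|\vartheta|=E/(36C)$. For small $c_0$ we get $\operatorname{Re}\zeta>0$, and hence $|q|>1$. We also have $\operatorname{Im}a\ne0$ and $|a|+|b|<2\beta$. All three properties survive small changes of $\operatorname{Im}a$ and $\operatorname{Im}b$.

*Step 4: the initialization excites this eigenvalue.* By linearity we may take $z_0=1$. The initial state is then $X_0=(\mathbf 1,\mathbf 1,\Pi M_0F\mathbf 1)$. Let $\phi(a,b)$ be the mean of the $z$-component of $\operatorname{adj}(qI-\mathcal T)X_0$, where $q=q(a,b)$ is the eigenvalue constructed above. The function $\phi$ is holomorphic on a polydisc $|a|<cp$, $|b|<c\sqrt p$, which contains the point chosen in Step 3.

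At $a=b=0$, the consensus block of $\mathcal T$ has eigenvalues $1$ and $(1-p)^2$. The zero-mean block has no nonzero fixed vector, because $\rho<1$. So $1$ is a simple eigenvalue, with eigenvector $X_0$, and $\phi(0,0)\ne0$.

A nonzero holomorphic function cannot vanish on an open subset of the real plane $\{\operatorname{Re}a=\nu,\ \operatorname{Re}b=0\}$. After an arbitrarily small change of $\operatorname{Im}a$ and $\operatorname{Im}b$, we therefore have $\phi(a,b)\ne0$. By Cramer's rule, the rational function $s\mapsto\sum_t\mathbb E[\bar z_t]\,s^{-t-1}$ then has a pole at $s=q$. This gives $\limsup_t|\mathbb E\bar z_t|^{1/t}\ge|q|>1$. ∎

### C.3 The Proof of Theorem 4.2

*(a)* Fix $\eta$ with $T(\eta)<\infty$. With probability at least $(1-p)^t$ we have $w_t=w_0$, so $T(\eta)\ge1/p$. This proves the claim when $\kappa\le p^{-1/2}$. Assume from now on that $\kappa>p^{-1/2}$.

If all agents have the same operator $F=aI$, then (9) reduces to the scalar recursion
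$$z^+=(1-a)z'+a^2w,\qquad w^+=(1-p)w+pz^+,\tag{13}$$
which we start at $(1,1)$.

First take $a=\nu\le1$. All iterates of (13) are nonnegative, and
$$(1-p)z^++w^+=z^++(1-p)w\ge(1-\nu)\big((1-p)z+w\big).$$
So $\operatorname{rate}(\eta)\ge(1-\nu)^2$, and
$$T(\eta)\ge\frac1{2\nu}=\frac\kappa{2\ell}.\tag{14}$$
This also holds trivially when $\nu>1$.

Next we show that $\ell<7\sqrt p$. Suppose otherwise, and take $a=\nu+\mathrm i\sqrt{\ell^2-\nu^2}$.

- If $p=1$, then $|1-a+a^2|>1$ and the method diverges.
- If $p\le\frac12$, then $\nu\le\ell\sqrt p$ gives $|1-a|^2=1-2\nu+\ell^2\ge1+35p>(1-p)^{-4}$. So the determinant $(1-p)^2(1-a)$ of (13) has modulus greater than one. The vector $(1,1)$ is not an eigenvector, since $a\notin\{0,1\}$. It is therefore cyclic, and the iterates are unbounded.

Both cases contradict $T(\eta)<\infty$. Hence (14) gives $T(\eta)\ge\kappa/(14\sqrt p)$.

Finally let $\xi>0$. We may assume $c_0\le1$. Put $\beta=\sqrt{c_0\xi}\,\ell/7$, so that $\beta^2\le c_0\xi p$ and $2\beta\le\ell$. If $\nu\le c_0\xi^2\beta^6/p$, then Lemma 4.4 gives an admissible game on which the method diverges. So we must have $\ell/\kappa=\nu>c\,\xi^5\ell^6/p$, that is,
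$$\ell\le C\xi^{-1}(p/\kappa)^{1/5}.$$
Now (14) gives $T(\eta)\ge c\,\xi\,p^{-1/5}\kappa^{6/5}$.

*(b)* Combine part (a) with Lemma 4.3 and Theorem 4.1.

*(c)* Apply Lemma 4.4 with $\mu=0$ and $\beta=\min\{\ell/2,\sqrt{c_0\xi p}\}$. The saddle point is unique because $\sum_ic_i\neq0$. ∎

### C.4 The Proof of Corollary 4.1

*(a)* By Lemma 2.1, a depth of the stated order gives $\rho\le\min\{\frac12,(n^{3/2}/\kappa)^{1/6}\}$. Then $\tau\le2$ and $n^{1/5}(\rho\kappa)^{6/5}\le\sqrt n\,\kappa$, so Theorem 4.1 gives the claim.

*(b)* Take $m=3$ and $W=\lambda I+(1-\lambda)J$ with $\lambda=1-1/\chi$. Then $M=\rho I+(1-\rho)J$ with $\rho=P_K(\lambda)$. By Lemma 2.1, $M\succ0$ for every $K$, so Theorem 4.2(c) applies. The same lemma bounds $\tau$ in terms of $\chi$ alone.

The vector $\varphi=(1,-\frac12,-\frac12)$ gives
$$\xi\ge\rho^5/8\ge e^{-10K/\sqrt\chi}/8 .$$
The bound on $K$ is trivial if $\kappa<n^{3/2}$. Otherwise, Theorem 4.2(a) and $T^*\le C_1(n+\sqrt n\kappa)$ imply $\xi\le C(n^{3/2}/\kappa)^{1/5}$, where $C$ depends only on $C_1$ and $\chi$. Taking logarithms finishes the proof. ∎

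## D The Proof Details for Section 5

### D.1 The Proof of Lemma 5.1

We drop the index $t$. Let $\varrho=\sigma_{t+1/2}-\sigma_{t+1}=M(F(u_t)-F(z_{t+1}))$. Since $u_t-z_{t+1}=M\psi$, we have $\|\varrho\|\le\ell\|\psi\|\le\|\psi\|/6$. The definitions give
$$\pi+\sigma=-\delta-\psi,\qquad\Delta\pi=(I-M)\delta,\qquad\Delta\sigma=\psi-\varrho,\qquad\Delta z=M\delta.\tag{15}$$
Since $Me=\sigma_{t+1}-M\sigma_t$,
$$\langle e,\Delta z\rangle=\langle Me,\delta\rangle=\langle\Delta\sigma,\delta\rangle+\langle\sigma,\Delta\pi\rangle .$$
Expanding $\Delta Q$ and then using (15), we find
$$
\begin{aligned}
\Delta Q+2\langle e,\Delta z\rangle
&=4\langle\pi+\sigma,\Delta\pi\rangle+2\langle\pi+\sigma+\delta,\Delta\sigma\rangle+\|\Delta\pi+\Delta\sigma\|^2+\|\Delta\pi\|^2\\
&=-4\langle\delta,\Delta\pi\rangle+2\|\Delta\pi\|^2-2\langle\psi+\varrho,\Delta\pi\rangle+\|\varrho\|^2-\|\psi\|^2 .
\end{aligned}
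$$
Young's inequality gives $-2\langle\psi+\varrho,\Delta\pi\rangle\le\frac32\|\Delta\pi\|^2+\frac{49}{54}\|\psi\|^2$. The condition on $M$ gives $\|\Delta\pi\|^2\le\frac98\langle\delta,\Delta\pi\rangle$. So the right side is at most
$$-\tfrac1{16}\langle\delta,(I-M)\delta\rangle-\tfrac7{108}\|\psi\|^2 .$$
Assumption 2.2 gives $\langle e,\Delta z\rangle\ge\nu\|\Delta z\|^2$, and the first claim follows.

For the second claim, $\tilde z=MG\pi$ gives $\|\tilde z\|\le\tau\sqrt Q$. Since $\bar\pi=0$, we have $\|\bar\sigma\|\le\sqrt Q$. By (4), $\eta\|g(\bar z)\|\le\|\bar\sigma\|+\ell\|\tilde z\|\le(1+\tau\ell)\sqrt Q$. ∎

### D.2 The Proof of Theorem 5.1

Here $\ell=1/(6\tau)$ and $\nu=1/(6\kappa\tau)$. From $\|\tilde\sigma_{t+1}\|\le\rho\|\tilde\sigma_t\|+\ell\|\Delta z_t\|$ and convexity,
$$\|\tilde\sigma_{t+1}\|^2\le\rho\|\tilde\sigma_t\|^2+\tau\ell^2\|\Delta z_t\|^2 .$$
Let $\hat Q_t=Q_t+(6/\kappa)\|\tilde\sigma_t\|^2$. Lemma 5.1 gives
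$$
\begin{aligned}
\Delta\hat Q_t&\le-\nu\|M\delta_t\|^2-\tfrac1{16}\big(\langle\delta_t,(I-M)\delta_t\rangle+\|\psi_t\|^2\big)-36\nu\|\tilde\sigma_t\|^2\\
&\le-c\nu\big(\|\delta_t\|^2+\|\psi_t\|^2+\|\tilde\sigma_t\|^2\big),
\end{aligned}
$$
where the second step uses $M^2+I-M\succeq\frac34I$.

By (15), $\pi_t+\sigma_t=-\delta_t-\psi_t$ and $\pi_t=-\tilde\delta_t-\tilde\psi_t-\tilde\sigma_t$. Hence $\hat Q_t\le C(\|\delta_t\|^2+\|\psi_t\|^2+\|\tilde\sigma_t\|^2)$, and so $\hat Q_{t+1}\le(1-c\nu)\hat Q_t$.

Since $\pi_0=0$, we have $\hat Q_0\le7\|\sigma_0\|^2\le7\ell^2\mathcal R^2$. Strong monotonicity gives $\nu\|\bar z_t\|\le\eta\|g(\bar z_t)\|$. With the second claim of Lemma 5.1, this yields
$$\mathcal E_t=2\|z_t\|^2\le CQ_t/\nu^2\le C\kappa^2(1-c\nu)^t\mathcal R^2 .$$
The matching bound $T^*\ge c\kappa$ is part of Theorem 4.2(a). ∎
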